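# How Adversarial Susceptibility Can Hide Without a Separation Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier may be defeated by tiny adversarial perturbations and still pass tests with large random ones. Sutton et al. traced this paradox to the margin between the classes. When the classes are two touching Euclidean half-balls, random noise changes the label with a probability that does not vanish in high dimensions. They asked how far their results extend to other norms. We show that this one fails in norms arbitrarily close to the Euclidean norm. We construct a norm on $\mathbb R^n$ and a classifier which labels the two touching halves of its unit ball perfectly. Attacks of size about $n^{-1/2}$ succeed, yet uniform noise from the ball of radius $\delta$ changes the label with probability tending to zero. The same norm and classifier work for every fixed $\delta\neq1$, including noise far larger than the data. The exception is unavoidable: at $\delta=1$, every classifier in every norm errs with probability at least $1/4$. At every other radius the error is at least of order $1/n$, so a zero margin still rules out exponentially rare errors.

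## 1. Introduction

Small, carefully chosen changes to an input can alter the prediction of an accurate classifier [1], even when much larger random changes rarely do [2]. Sutton, Zhou, Tyukin, Gorban, Bastounis and Higham [3] call this the *paradox of apparent stability*.

To identify its cause, they sample two classes from the halves of a Euclidean ball. If the halves are pulled apart by a fixed margin, random noise causes errors with exponentially small probability. If they touch, this probability stays bounded away from zero [3, Theorems 19 and 20]. They conclude that the margin is what hides adversarial susceptibility, and they close by asking about other norms and input domains.

There is good reason to expect the zero-margin result in every norm. As we show below, it holds for the linear classifier in every norm, and for every classifier in every $\ell^p$ norm. It also holds on every convex body if the noise is a Gaussian of matching covariance (Section 5.2).

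Nevertheless, it is false. We construct a half-balls model with zero margin, in an almost Euclidean norm, which has the following features.

- **Accuracy:** Every unperturbed point receives its true label.
- **Vulnerability:** One very small perturbation per class changes the predicted label of almost all points.
- **Apparent stability:** Uniform noise of any fixed radius $\delta\ne1$ changes the label with vanishing probability.

The radius $\delta=1$ is a real exception. In high dimensions the classifier withstands noise of radius $0.99$, $1.01$ or $100$, but noise of radius exactly $1$ defeats it at least a quarter of the time. This determines all the noise levels at which the zero-margin theorem extends to arbitrary norms and classifiers.

Section 2 fixes notation, and Section 3 gives lower bounds for general norms. Section 4 states the main result and builds the example through a sequence of models. Section 5 discusses earlier work, and Section 6 concludes. All proofs are in the appendices.

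## 2. Notation

- $\|x\|$ is the Euclidean norm, $\mathbb B^n$ is its unit ball, $\mathbf e_1$ is the first basis vector, and $t_+=\max\{t,0\}$.
- A *symmetric body* is a compact convex set $K=-K$ with non-empty interior. It is the unit ball of a norm $\|\cdot\|_K$, and $\mathcal U(K)$ is the uniform distribution on it.
- A *classifier* is a measurable map into $\{0,1\}$. The linear classifier $\ell$ has $\ell(x)=1$ exactly when $x_1\ge0$.
- A density is *log-concave* if it equals $e^{-V}$ for a convex $V$ with values in $(-\infty,\infty]$.
- $C$ denotes an absolute constant, and subscripts show any dependence on parameters. Values may change between occurrences.

We use three standard facts.

- **(F1)** Marginals of log-concave densities are log-concave [4].
- **(F2)** A real log-concave random variable with mean zero and variance one has density at most $C$ and fourth moment at most $C$ [4].
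- **(F3)** If $Q\subset\mathbb R^D$ is a symmetric body and $\mathcal U(Q)$ has identity covariance, then $\mathbb B^D\subset Q\subset(D+1)\mathbb B^D$ [5].

## 3. What a zero margin guarantees in a general norm

Let $K\subset\mathbb R^n$ be a symmetric body. A data point $x\sim\mathcal U(K)$ has label $\ell(x)$, so the two classes meet along a common face. The noise is $\delta y$, where $\delta>0$ and $y\sim\mathcal U(K)$ is independent of $x$. We study

$$\operatorname{err}(K,f,\delta)=P\big(f(x+\delta y)\ne\ell(x)\big).$$

When $f=\ell$ on $K$, this is the probability that noise changes the predicted label. The zero-margin model of [3] is the case $K=\mathbb B^n$, $f=\ell$.

**Theorem 1 (Linearity or mirror symmetry prevents hiding).** *For every $K$ and $\delta>0$,*

$$\operatorname{err}(K,\ell,\delta)\ge\tfrac14\min\{\delta,1\},$$

*with equality at $\delta=1$. If $K$ is invariant under the reflection $x_1\mapsto-x_1$, then no classifier has smaller error than $\ell$. Moreover,*

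$$\lim_{n\to\infty}\operatorname{err}(\mathbb B^n,\ell,\delta)=\frac{\arctan\delta}{\pi}.$$

The limit is the exact value of the quantity bounded in [3, Theorem 20]. The leading factor $2$ in that bound should be removed, since its proof divides a cap volume by the volume of a half-ball. The qualitative conclusion there is unaffected.

Two further bounds hold with no assumption on the norm or the classifier.

**Theorem 2 (Noise matching the data always causes errors).** *For every $K$ and $f$, we have $\operatorname{err}(K,f,1)\ge1/4$.*

**Theorem 3 (Errors cannot be exponentially rare).** *For every $K\subset\mathbb R^n$, $f$ and $\delta>0$,*

$$\operatorname{err}(K,f,\delta)\ge\frac{\min\{\delta,1\}}{17n}.$$

These three results are proved in Appendix A.

## 4. Susceptibility can hide when margins are zero

Our main result shows that Theorem 2 has no analogue at any other radius.

**Theorem 4 (A place to hide with zero margin).** *For all sufficiently large $n$, there are a symmetric body $K_n\subset\mathbb R^n$ and a classifier $f_n$ with the following properties, where $x\sim\mathcal U(K_n)$.*

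1. *The norm is almost Euclidean:*
$$(1-n^{-1/4})\mathbb B^n\subset K_n\subset\mathbb B^n,\qquad \|n\operatorname{Cov}(x)-\mathrm{Id}\|_{\mathrm{op}}\to0.$$
2. *The classifier is perfectly accurate: $f_n=\ell$ on $(1+1/\log n)\mathbb B^n$.*
3. *Small attacks succeed: for $0<\gamma\le1/\log n$,*
$$P\Big(f_n\big(x+(1-2\ell(x))\gamma\mathbf e_1\big)\ne\ell(x)\Big)\ge1-\frac{2}{n\gamma^2}.$$
4. *Random perturbations fail: for every $\delta>0$ with $\delta\ne1$,*
$$\operatorname{err}(K_n,f_n,\delta)\le C_\delta(\log n)^{-1/9}.$$

Neither $K_n$ nor $f_n$ depends on $\delta$. By Theorem 1, the noise does carry a constant fraction of the points across the plane $x_1=0$. The classifier succeeds because the other coordinates reveal the side from which the point came.

**Corollary 5 (Only one noise level works in every norm).** *Let $H_n(\delta)$ be the infimum of $\operatorname{err}(K,f,\delta)$ over all symmetric bodies $K\subset\mathbb R^n$ and all classifiers with $f=\ell$ on $K$. Then*

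$$\lim_{n\to\infty}H_n(\delta)=\begin{cases}1/4&\text{if }\delta=1,\\0&\text{otherwise.}\end{cases}$$

The corollary follows at once from Theorems 1, 2 and 4. The rest of this section builds the example.

### 4.1. Products separate the data from the noise

Let $a$ and $b$ be independent, with mean zero and variance one. Suppose that an observer knows $a+\delta b$, possibly with some side information, and that the best estimate of $a-\delta b$ has mean square error $v$.

Take an independent copy $(\tilde a,\tilde b)$ of this experiment. Identities (4) and (5) in Appendix B show that the best estimate of $a\tilde a-\delta b\tilde b$ has mean square error exactly

$$v-\Big(\frac{\delta-1}{4\delta}\Big)^2v^2.\tag{1}$$

The new target has the same variance as the old one, but its error is smaller unless $\delta=1$. If the product is itself a coordinate of the data, then the observer also sees $a\tilde a+\delta b\tilde b$, and the step can be repeated. After $k$ steps the error is at most $C_\delta/k$. Knowing both the sum and the difference separates the data from the noise.

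The graph of a product is neither convex nor symmetric about the origin. The next two subsections remove these obstacles in turn.

### 4.2. The mechanism survives in a log-concave model

Averaging many products makes the loss of convexity small enough for a weak Gaussian weight to repair it. The step which adds the new coordinate is the *suspension* construction of Bizeul, Klartag and Lehec [6], which we iterate.

Fix a large integer $k$ and put $N=k^4$. We define measures $\mu_j$ on $\mathbb R^{m_j}$ for $0\le j\le k$, starting from the standard Gaussian $\mu_0$ on $\mathbb R$.

Given $\mu_j$, take independent blocks $x^1,\dots,x^{2N}\sim\mu_j$ and an independent variable $\xi$ with density $\frac12e^{-|\xi|}$. Set

$$T=\frac1{\sqrt N}\sum_{i=1}^Nx^i_1x^{N+i}_1+\frac\xi k.\tag{2}$$

Let $\nu_j$ be the law of $(T,x^1,\dots,x^{2N})$. Let $\nu_j'$ be the probability measure proportional to $e^{-2T^2/k}\nu_j$, and put $\sigma_j^2=\mathbb E_{\nu_j'}T^2$. Then $\mu_{j+1}$ is the law of $(T/\sigma_j,x^1,\dots,x^{2N})$ under $\nu_j'$. The final dimension satisfies $m_k\le(3k^4)^k$.

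**Lemma 6 (Convexity is preserved).** *For all sufficiently large $k$, each $\mu_j$ has a density $e^{-V_j}$, and the following hold.*

1. *The function $V_j(x)-(\|x\|^2+x_1^2)/(2k)$ is convex.*
2. *There is a diagonal sign matrix $J_j$, with first entry $-1$, such that $V_j\circ J_j=V_j$.*
3. *Under $\mu_j$, we have $\mathbb Ex_1=0$, $\mathbb Ex_1^2=1$, and $\mathbb Ex_i^2\le C$ for every $i$.*
4. *For $j<k$, we have $\nu_j'\le(1+C/k)\nu_j$ and $\sigma_j^2\ge1-C/k$.*

In the symmetric model, some coordinates of $x+\delta y$ will be available only approximately. We allow for this now.

**Definition 7 (Approximate reading).** A *$\Lambda$-reading* of $x+\delta y$ is a random vector $z$ whose coordinates are independent given $(x,y)$, such that the conditional law of $z_i$ depends only on $(x_i,y_i)$ and always satisfies

$$\mathbb E\big[(z_i-x_i-\delta y_i)^2\mid x_i,y_i\big]\le\Lambda/k^2.$$

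Different coordinates may be read by different rules.

**Theorem 8 (The first coordinate can be recovered).** *Let $\delta\ne1$, let $x,y\sim\mu_k$ be independent, and let $z$ be any $\Lambda$-reading of $x+\delta y$. Then $\hat x_1=\mathbb E[x_1\mid z]$ satisfies*

$$\mathbb E(x_1-\hat x_1)^2\le\frac{C_{\delta,\Lambda}}k,\qquad P(\operatorname{sign}\hat x_1\ne\operatorname{sign}x_1)\le\frac{C_{\delta,\Lambda}}{k^{1/3}}.$$

Lemma 6 and Theorem 8 are proved in Appendix B.

### 4.3. Interval widths restore the symmetry

The symmetry $J_k$ negates only some of the coordinates. We delete each of the others and store its value in the *widths* of many symmetric intervals.

Widths add when intervals are added, so the required sum can be read from an endpoint of the noisy distribution. Its density vanishes linearly there. Such an endpoint can be estimated slightly faster than the usual parametric rate, as in the work of Woodroofe [7].

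**Lemma 9 (Widths can be read through the noise).** *Fix $\delta>0$. For all sufficiently large $M$ there is a function $\Theta:\mathbb R^M\to\mathbb R$ with the following property. Suppose that $|a|,|b|\le M^{-1/3}$ and*

$$S_l=(1+a)U_l+\delta(1+b)U_l',\qquad 1\le l\le M,$$

*where all $U_l,U_l'$ are independent and uniform on $[-1,1]$. Then*

$$\mathbb E\big(\Theta(S)-a-\delta b\big)^2\le\frac{C_\delta}{M\log M}.$$

Storing a coordinate in this way uses up convexity, and Lemma 6 leaves only $1/k$ of it to spare. The factor $\log M$ is what allows an accurate reading within that budget.

**Theorem 10 (A norm which allows recovery).** *For all sufficiently large $k$ there is a symmetric body $Q\subset\mathbb R^D$, with $D\le e^{3k^3}$, such that for every $\delta\ne1$,*

$$\inf_g\operatorname{err}(Q,g,\delta)\le C_\delta k^{-1/3}.$$

Lemma 9 and Theorem 10 are proved in Appendix C.

### 4.4. The norm can be almost Euclidean

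Finally, we add a much larger number of Euclidean coordinates. They make the body almost round while leaving the original coordinates nearly uniform on $Q$. They also reveal the noise level, because their squared length after perturbation is close to $1+\delta^2$. A single classifier can therefore use $\ell$ near the data and the appropriate decoding rule further out. Appendix D gives the details and completes the proof of Theorem 4.

## 5. Discussion and relation to prior work

### 5.1. Margins and random noise

For flat or gently curved decision surfaces, Fawzi, Moosavi-Dezfooli and Frossard [2] show that random noise must be about $\sqrt n$ times larger than an adversarial perturbation to have the same effect. For Gaussian noise, stability also certifies a margin for the smoothed classifier [8]. Both results agree with the explanation in [3].

In Theorem 4, typical points lie within $O(n^{-1/2})$ of a decision surface which is flat throughout a neighbourhood of the data. The $\sqrt n$ rule would predict frequent errors at every fixed noise radius. The example escapes this prediction through the behaviour of $f_n$ outside that neighbourhood.

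### 5.2. Maximal correlation and isoperimetry

The maximal correlation $\rho(x,z)$ is the supremum of the correlations between a function of $x$ and a function of $z$. For independent copies $x,y$, Dembo, Kagan and Shepp [9] showed that $\rho(x,x+y)=1/\sqrt2$, by an argument which also applies to vectors. Theorem 2 uses the same exchangeability.

Without convexity, unequal weights can trivially reveal the summands: take $x$ and $y$ to be random signs. With convexity and Gaussian noise, this is impossible. Klartag and Ordentlich [10, Theorem 1.1] prove that

$$\rho(x,x+\delta G)^2\le\big(1+\delta^2/C_P(x)\big)^{-1},$$

where $G$ is an independent standard Gaussian and $C_P$ is the Poincaré constant. The recent proof of the Kannan–Lovász–Simonovits conjecture [6, Theorem 1.1] gives $C_P(x)\le C$ for log-concave $x$ with identity covariance.

A classifier with error $\varepsilon$ on balanced labels forces $\rho\ge1-2\varepsilon$. Replacing $y$ by a Gaussian with the same covariance therefore gives a dimension-free lower bound on the error for every body. In contrast, Theorem 4 gives, for independent $x,y\sim\mathcal U(K_n)$,

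$$\rho(x,x+\delta y)\longrightarrow1\qquad\text{for every }\delta\ne1.$$

Thus the dimension-free Gaussian inequality does not extend to log-concave noise, even when the noise is a scaled copy of the data.

### 5.3. Origins of the ingredients

Suspension is used in [6] to express nonlinear statistics as linear ones in a larger dimension. The logarithmic gain in endpoint estimation is classical [7], as is the approximation of log-concave densities by marginals of convex bodies [11]. The new steps are the contraction (1), its iteration within the log-concave class, and the use of widths to obtain a norm.

## 6. Conclusion

In a general norm, a margin is not necessary for adversarial susceptibility to escape a fixed number of random tests. The zero-margin theorem of [3] extends to all norms and classifiers at exactly one noise level, namely the one at which noise and data have the same distribution.

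The example is asymptotic, and we make no claim about trained networks. The optimal rate for $\delta\ne1$ remains open: our bounds place $H_n(\delta)$ between the orders $1/n$ and $(\log n)^{-1/9}$.

## References

1. C. Szegedy et al., *Intriguing properties of neural networks*, ICLR, 2014.
2. A. Fawzi, S.-M. Moosavi-Dezfooli, P. Frossard, *Robustness of classifiers: from adversarial to random noise*, NeurIPS, 2016.
3. O. J. Sutton, Q. Zhou, I. Y. Tyukin, A. N. Gorban, A. Bastounis, D. J. Higham, *How adversarial attacks can disrupt seemingly stable accurate classifiers*, arXiv:2309.03665.
4. S. Brazitikos, A. Giannopoulos, P. Valettas, B.-H. Vritsiou, *Geometry of Isotropic Convex Bodies*, AMS, 2014.
5. R. Kannan, L. Lovász, M. Simonovits, *Isoperimetric problems for convex bodies and a localization lemma*, Discrete Comput. Geom. 13 (1995), 541–559.
6. P. Bizeul, B. Klartag, J. Lehec, *Presenting a proof of the Kannan–Lovász–Simonovits conjecture*, arXiv:2610.05474.
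7. M. Woodroofe, *Maximum likelihood estimation of a translation parameter of a truncated distribution*, Ann. Math. Statist. 43 (1972), 113–122.
8. J. Cohen, E. Rosenfeld, J. Z. Kolter, *Certified adversarial robustness via randomized smoothing*, ICML, 2019.
9. A. Dembo, A. Kagan, L. A. Shepp, *Remarks on the maximum correlation coefficient*, Bernoulli 7 (2001), 343–350.
10. B. Klartag, O. Ordentlich, *The strong data processing inequality under the heat flow*, arXiv:2406.03427.
11. S. Artstein-Avidan, B. Klartag, V. Milman, *The Santaló point of a function, and a functional form of the Santaló inequality*, Mathematika 51 (2004), 33–48.

## Appendix A. Proofs of the lower bounds in Section 3

By (F1), $x_1$ has an even log-concave density. The density of $|x_1|$ is therefore non-increasing, so

$$P(|x_1|<\tau r)\ge\tau P(|x_1|<r)\qquad(0\le\tau\le1,\ r>0).\tag{3}$$

### A.1. Proof of Theorem 1

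By symmetry, $\operatorname{err}(K,\ell,\delta)=\frac12P(|x_1|<\delta|y_1|)$. Since $P(|x_1|<|y_1|)=\frac12$, inequality (3) gives the lower bound, with equality at $\delta=1$.

For $K=\mathbb B^n$, the pair $\sqrt n(x_1,y_1)$ converges in law to a standard Gaussian in the plane. Its rotational invariance gives the limit $\arctan(\delta)/\pi$.

Now suppose that $K$ has the mirror symmetry. Reveal all coordinates of $x$ and $y$ except the first. Then $x_1$ and $\delta y_1$ are independent and uniform on intervals $[-A,A]$ and $[-B,B]$. Given also their sum $z_1$, the variable $x_1$ is uniform on $[-A,A]\cap[z_1-B,z_1+B]$.

The midpoint of this interval is non-negative when $z_1\ge0$ and non-positive when $z_1<0$. Hence $\ell$ is optimal even among rules which use the revealed information. ∎

### A.2. Proof of Theorem 2

With probability $1/2$ we have $\ell(x)\ne\ell(y)$, and then $f(x+y)$ differs from one of these labels. The events $f(x+y)\ne\ell(x)$ and $f(x+y)\ne\ell(y)$ have equal probability, so each has probability at least $1/4$. ∎

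### A.3. Proof of Theorem 3

Choose $w\in K$ with the largest first coordinate. Put $t=1/(2n+1)$ and $\tau=t\min\{\delta,1\}$, and let

$$G=\{(x,y):x,y\in(1-t)K,\ -\tau w_1\le x_1<0\}.$$

The translation $(x,y)\mapsto(x+\tau w,\,y-\tau w/\delta)$ maps $G$ onto a subset of $K\times K$ disjoint from $G$. It preserves volume and $x+\delta y$, and it changes $\ell(x)$. Every classifier thus errs on one member of each matched pair. By (3),

$$\operatorname{err}(K,f,\delta)\ge P(G)\ge(1-t)^{2n}\frac\tau2\ge\frac{\min\{\delta,1\}}{2e(2n+1)}\ge\frac{\min\{\delta,1\}}{17n}.\qquad∎$$

## Appendix B. Proofs for the log-concave model in Section 4.2

### B.1. Proof of Lemma 6

Claims 1–3 hold for $\mu_0$ when $k\ge2$. Suppose that claims 1 and 2 hold for $\mu_j$. Its first coordinate has mean zero by claim 2 and variance one by construction.

Up to a constant, the negative logarithm of the density of $\nu_j$ is

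$$\sum_{i=1}^{2N}V_j(x^i)+\Big|kT-\frac1k\sum_{i=1}^Nx_1^ix_1^{N+i}\Big|.$$

It is unchanged if we negate $T$ and apply $J_j$ to the first $N$ blocks. This map also preserves the weight $e^{-2T^2/k}$, so it defines $J_{j+1}$.

Next, observe that

$$\frac1{2k}\sum_{i=1}^{2N}(x_1^i)^2+\Big|kT-\frac1k\sum_{i=1}^Nx_1^ix_1^{N+i}\Big|=\max_\pm\Big\{\pm kT+\frac1{2k}\sum_{i=1}^N(x_1^i\mp x_1^{N+i})^2\Big\}.$$

The right side is convex. By claim 1 for $\mu_j$, the negative log-density of $\nu_j$ is therefore convex even after subtracting $\sum_i\|x^i\|^2/(2k)$.

In particular, $T$ is log-concave under $\nu_j$. It has mean zero and variance $1+2/k^2$, so $\mathbb ET^4\le C$ by (F2). From $1-2T^2/k\le e^{-2T^2/k}\le1$ we obtain

$$\mathbb E_{\nu_j}e^{-2T^2/k}\ge1-C/k,\qquad\sigma_j^2\ge\mathbb E_{\nu_j}\big[T^2e^{-2T^2/k}\big]\ge1-C/k.$$

This proves claim 4, with a constant independent of $j$.

For large $k$ we have $\sigma_j^2\ge1/2$. In the new first coordinate $x_1=T/\sigma_j$, the weight then adds a multiple of $x_1^2$ with coefficient $2\sigma_j^2/k\ge1/k$. This proves claim 1 for $\mu_{j+1}$.

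Finally, each coordinate has second moment one when it is created. Each later step multiplies that moment by at most $1+C/k$, and there are at most $k$ steps. This proves claim 3. ∎

### B.2. Proof of Theorem 8

In this proof, constants may depend on $\delta$ and $\Lambda$. For independent $x,y\sim\mu_j$, let $v_j$ be the supremum of $\mathbb E\operatorname{Var}(x_1-\delta y_1\mid z)$ over all $\Lambda$-readings. Then $v_j\le1+\delta^2$.

Fix a reading at level $j+1$. Its restriction $z^i$ to block $i$ is a $\Lambda$-reading at level $j$. We first work under $\nu_j\otimes\nu_j$, where the triples $(x^i,y^i,z^i)$ are independent.

**One product.** For $i\le N$, write

$$a=x_1^i,\quad b=y_1^i,\quad(a_0,b_0)=\mathbb E[(a,b)\mid z^i],\quad\alpha=a-a_0,\quad\beta=b-b_0.$$

Use tildes for the same quantities in block $N+i$, and set

$$G_i=a_0\tilde a_0-\delta b_0\tilde b_0,\qquad R_i=a\tilde a-\delta b\tilde b-G_i.$$

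By independence, $G_i$ is the conditional expectation of $a\tilde a-\delta b\tilde b$ given the two readings. In particular, $\mathbb ER_i=0$.

Let $\Sigma$ be the covariance of $(\alpha,\beta)$, so that $(a_0,b_0)$ has covariance $\mathrm{Id}-\Sigma$. Write $w=(1,-\delta)^\top$, and let $\odot$ denote the entrywise product. Then

$$\begin{aligned}\mathbb ER_i^2&=w^\top\big[\mathrm{Id}-(\mathrm{Id}-\Sigma)\odot(\mathrm{Id}-\tilde\Sigma)\big]w\\&=\mathbb E(\alpha^2+\delta^2\beta^2)+\mathbb E(\tilde\alpha^2+\delta^2\tilde\beta^2)-\mathbb E(\alpha\tilde\alpha-\delta\beta\tilde\beta)^2.\end{aligned}\tag{4}$$

Put $r=\alpha-\delta\beta$ and $h=\alpha+\delta\beta$. By definition, $u:=\mathbb Er^2\le v_j$. Also $\mathbb Eh^2\le\Lambda/k^2$, because the conditional expectation estimates $a+\delta b$ at least as well as $z_1^i$ does. The same bounds hold with tildes. Direct expansion gives

$$\alpha^2+\delta^2\beta^2=\frac{r^2+h^2}2,\qquad\alpha\tilde\alpha-\delta\beta\tilde\beta=\frac{\delta-1}{4\delta}(r\tilde r+h\tilde h)+\frac{\delta+1}{4\delta}(r\tilde h+h\tilde r).\tag{5}$$

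By independence of the blocks, each product containing $h$ or $\tilde h$ has second moment at most $C/k^2$. Define

$$c=\min\Big\{\frac{(\delta-1)^2}{32\delta^2},\ \frac1{2(1+\delta^2)}\Big\},$$

which is positive because $\delta\ne1$. Using $(A+B)^2\ge A^2/2-B^2$ in (4), we find

$$\mathbb ER_i^2\le\frac{u+\tilde u}2-cu\tilde u+\frac C{k^2}\le v_j-cv_j^2+\frac C{k^2}.$$

The last step holds because $(u+\tilde u)/2-cu\tilde u$ is non-decreasing in each variable on $[0,1+\delta^2]^2$.

**One level.** Let $T,T'$ be the variables (2) for the two samples, and let $G=N^{-1/2}\sum_iG_i$. Then

$$T-\delta T'-G=N^{-1/2}\sum_{i=1}^NR_i+\frac{\xi-\delta\xi'}k.$$

The summands are independent and centred, so the second moment is at most $v_j-cv_j^2+C/k^2$.

Now pass to $\nu_j'\otimes\nu_j'$, keeping the reading rules and the function $G$ fixed. By Lemma 6, this multiplies the second moment by at most $(1+C/k)^2$. Using $G/\sigma_j$ as the estimator at level $j+1$ gives

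$$v_{j+1}\le\Big(1+\frac Ck\Big)\Big(v_j-cv_j^2+\frac C{k^2}\Big)\le v_j-\frac c2v_j^2+\frac{C_1}{k^2}.$$

Here we used $Cv_j/k\le cv_j^2/2+C^2/(2ck^2)$.

**Iteration.** Put $v_*=2\sqrt{C_1/c}\,/k$. Whenever $v_j>v_*$, we have $v_{j+1}\le v_j-cv_j^2/4$, and hence $1/v_{j+1}\ge1/v_j+c/4$.

If this happens at every step, then $v_k\le4/(ck)$. Otherwise some $v_j\le v_*$, and no later term exceeds $v_*+C_1/k^2$. In both cases $v_k\le C/k$.

Since $x_1$ is the average of $x_1-\delta y_1$ and $x_1+\delta y_1$,

$$\mathbb E(x_1-\hat x_1)^2\le\tfrac12(v_k+\Lambda/k^2)\le C/k.$$

For any $t>0$, a sign error requires $|x_1|\le t$ or $|x_1-\hat x_1|\ge t$. By (F2) and Markov's inequality, its probability is at most $Ct+C/(kt^2)$. Take $t=k^{-1/3}$. ∎

## Appendix C. Proofs for the symmetric model in Section 4.3

### C.1. Proof of Lemma 9

Put $W_l=1+\delta-S_l$, $w_0=M^{-1/4}$ and $w_1=M^{-1/8}$. The density of $S_l$ is a trapezoid with right endpoint $1+\delta+a+\delta b$. For large $M$, the density of $W_l$ on $[w_0,w_1]$ is therefore

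$$\frac{w+a+\delta b}{4\delta(1+a)(1+b)}\le C_\delta w.$$

Let $\phi(w)=1/w-2/(w_0+w_1)$ on this interval, and let $\phi=0$ elsewhere. Then

$$\int w\phi(w)\,dw=0,\qquad H:=\int\phi(w)\,dw=\int w\phi(w)^2\,dw\ge\tfrac18\log M-2.$$

Define $\Theta(S)=\frac{4\delta}{MH}\sum_l\phi(W_l)$. Its mean is $(a+\delta b)/((1+a)(1+b))$, so its squared bias is at most $C_\delta M^{-4/3}$. Its variance is at most $C_\delta/(MH)$. Adding these bounds proves the lemma. ∎

### C.2. Proof of Theorem 10

**An even log-concave density.** Put $m=m_k$, $M=\lceil e^{k^3}\rceil$ and $\lambda=(2kM)^{-1/2}$. Let $I$ be the set of coordinates fixed by $J_k$, and note that $1\notin I$.

Introduce variables $u_{il}^+$ and $u_{il}^-$ for $i\in I$ and $1\le l\le M$. Give $(x,u)$ the density proportional to

$$\exp\Big(-V_k(x)+\frac1{2k}\sum_{i\in I}x_i^2\Big)$$

on the convex set

$$\lambda|x_i|\le M^{-1/3},\qquad|u_{il}^\pm|\le1\pm\lambda x_i\qquad(i\in I,\ 1\le l\le M).\tag{6}$$

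By Lemma 6, this density is log-concave and invariant under $(x,u)\mapsto(J_kx,-u)$. Integrate out the coordinates $x_i$ with $i\in I$. By (F1), the result is an even log-concave density $q$, in dimension $m'\le2Mm$. Its first coordinate is still $x_1$.

**The law of $x$ changes little.** If we instead integrate out $u$, we find that the law of $x$ is proportional to $\prod_{i\in I}\omega(x_i)\,\mu_k(dx)$, where

$$\omega(t)=e^{M\lambda^2t^2}(1-\lambda^2t^2)^M\,\mathbf 1\{\lambda|t|\le M^{-1/3}\}.$$

We have $\omega\le1$. Since $\log(1-s)\ge-s-s^2$ for $0\le s\le1/2$, we also have $\omega\ge\exp(-M^{-1/3})$ wherever $\omega\neq0$.

Lemma 6 and Markov's inequality give $\mu_k(\lambda|x_i|>M^{-1/3})\le CM^{-1/3}$. The normalising constant is thus at least

$$\exp(-mM^{-1/3})\,(1-CmM^{-1/3}).$$

This exceeds $1/2$ for large $k$, because $m\le(3k^4)^k$. Hence the law of $x$ is at most $2\mu_k$.

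**Decoding.** Take independent copies $(x,u)$ and $(y,u')$. The weighted sum of the corresponding samples from $q$ determines

$$z_i=x_i+\delta y_i\quad(i\notin I),\qquad z_i=\lambda^{-1}\Theta\big((u_{il}^++\delta u_{il}'^{+})_{l\le M}\big)\quad(i\in I).$$

Given $(x,y)$, the entries of $u$ and $u'$ are independent and uniform on their intervals. Lemma 9, with $a=\lambda x_i$ and $b=\lambda y_i$, bounds the conditional mean square error of $z_i$ by

$$\frac{C_\delta}{\lambda^2M\log M}\le\frac{2C_\delta}{k^2}.$$

When $x_i$ or $y_i$ lies outside the range in (6), define the reading to be $x_i+\delta y_i$. We obtain a $\Lambda$-reading with $\Lambda$ depending only on $\delta$.

The law of $(x,y)$ is at most $4\mu_k\otimes\mu_k$. Theorem 8 therefore gives a classifier with error at most $C_\delta k^{-1/3}$ when both samples have density $q$. The finitely many $k$ for which Lemma 9 does not yet apply are covered by enlarging $C_\delta$.

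**Passing to a body.** The function $W=\log(q(0)/q)$ is even, convex and non-negative, with $W(0)=0$. For $s=1/(m'+1)$, convexity gives $W((1-s)p)\le(1-s)W(p)$. A change of variables yields

$$\mathbb E_qe^{sW}\le(1-s)^{-m'}\le e,\qquad\text{so}\qquad\mathbb E_qW^2\le2e(m'+1)^2.$$

Put $d'=12(m'+1)^2$, and let $Q$ be the closure of

$$\{(p,t)\in\mathbb R^{m'}\times\mathbb R^{d'}:\|t\|+W(p)/d'\le1\}.$$

This is a symmetric body, and it does not depend on $\delta$. Under $\mathcal U(Q)$, the density of $p$ is proportional to $(1-W/d')_+^{d'}$. We use the elementary bounds

$$e^{-W}(1-W^2/d')\le(1-W/d')_+^{d'}\le e^{-W}.$$

Since $\mathbb E_qW^2\le d'/2$, the density of $p$ is at most $2q$. Applying the preceding classifier to the first $m'$ coordinates increases its error by a factor of at most four.

Finally, $D=m'+d'\le\exp(2k^3+Ck\log k)\le e^{3k^3}$ for large $k$. ∎

## Appendix D. Proof of Theorem 4

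**The body.** Take $Q$ from Theorem 10 with $k=\lfloor(\frac1{24}\log n)^{1/3}\rfloor$, so that $D\le n^{1/8}$.

Apply a linear map making the covariance of $\mathcal U(Q)$ equal to $\mathrm{Id}/n$, and then a rotation returning the positive class to $\{p_1\ge0\}$. This does not change the optimal error. By (F3),

$$n^{-1/2}\mathbb B^D\subset Q\subset R\,\mathbb B^D,\qquad R=(D+1)n^{-1/2}\le2n^{-3/8}.$$

Put $d=n-D$ and define

$$K_n=\Big\{(p,t)\in\mathbb R^D\times\mathbb R^d:\ \max\{\|p\|^2,R^2\}+\|t\|^2+n^{-3/4}(\|p\|_Q-1)_+\le1\Big\}.$$

The defining function is even and convex, and $K_n\subset\mathbb B^n$. On $\mathbb B^n$ we have $\|p\|_Q\le\sqrt n$, so this function is at most $\|(p,t)\|^2+R^2+n^{-1/4}$. Hence $(1-n^{-1/4})\mathbb B^n\subset K_n$ for large $n$.

**Its distribution.** Under $\mathcal U(K_n)$, the density of $p$ is proportional to

$$\psi(p)=\left(\frac{1-\max\{\|p\|^2,R^2\}-n^{-3/4}(\|p\|_Q-1)_+}{1-R^2}\right)_+^{d/2}.$$

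This equals one on $Q$. With $L=n^{-3/4}d/2\ge n^{1/4}/4$, it satisfies

$$\psi(p)\le e^{-L(\|p\|_Q-1)_+}=\int_0^\infty Le^{-Ls}\,\mathbf 1\{p\in(1+s)Q\}\,ds.$$

Let $\varphi\ge0$ be homogeneous of degree zero or two. Using $(1+s)^{D+2}\le e^{(D+2)s}$, we obtain

$$\int_Q\varphi\le\int\varphi\psi\le\frac L{L-D-2}\int_Q\varphi\le(1+Cn^{-1/8})\int_Q\varphi.\tag{7}$$

Taking $\varphi=1$ shows that $p\in Q$ with probability at least $1-Cn^{-1/8}$. Given this event, $p$ and $t$ are independent and uniform on $Q$ and $\sqrt{1-R^2}\,\mathbb B^d$ respectively.

Taking $\varphi$ to be a squared linear function shows that $n\operatorname{Cov}(p)$ tends to the identity in operator norm. By rotational symmetry in $t$, the two blocks are uncorrelated and $\operatorname{Cov}(t)=d^{-1}\mathbb E\|t\|^2\,\mathrm{Id}$. Since $\mathbb E\|t\|^2\to1$, claim 1 follows.

**The classifier.** For $\eta\ge0$ and $z'\in\mathbb R^D$, let $g_\eta(z')=1$ exactly when at least half the volume of $Q\cap(z'+\eta Q)$ lies in $\{p_1\ge0\}$. This rule is jointly measurable in $(\eta,z')$. For $\eta>0$ it chooses the more likely label, so it minimises $\operatorname{err}(Q,\cdot,\eta)$.

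For $z=(z',z'')\in\mathbb R^D\times\mathbb R^d$, set

$$\hat\delta=\sqrt{(\|z''\|^2-1)_+},\qquad f_n(z)=\begin{cases}\ell(z)&\text{if }\|z\|\le1+1/\log n,\\g_{\hat\delta}(z')&\text{otherwise.}\end{cases}$$

Claim 2 holds by definition. The attack in claim 3 stays in the region where $f_n=\ell$, and it succeeds whenever $|x_1|<\gamma$. Since $\mathbb Ex_1^2\le2/n$ for large $n$, claim 3 follows from Chebyshev's inequality.

**Stability.** Fix $\delta\ne1$. Let $x=(p,t)$ and $y=(\tilde p,\tilde t)$ be independent and uniform on $K_n$, and put $z=x+\delta y$. By (7), we may condition on $p,\tilde p\in Q$ at an additive cost of $Cn^{-1/8}$. Under this conditioning, $\hat\delta$ is independent of $(p,\tilde p)$.

We have $\mathbb E(1-\|t\|^2)\le R^2+2/d$ and $\mathbb E(t\cdot\tilde t)^2\le1/d$. Therefore

$$\mathbb E\big|\|z''\|^2-1-\delta^2\big|\le C_\delta n^{-1/2}.$$

It follows that $\mathbb E|\hat\delta-\delta|\le C_\delta n^{-1/2}$. Markov's inequality also gives $P(\|z\|\le1+1/\log n)\le C_\delta n^{-1/2}$.

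For $\eta>0$, the total variation distance between $\mathcal U(\eta Q)$ and $\mathcal U(\delta Q)$ is

$$1-\Big(\frac{\min\{\eta,\delta\}}{\max\{\eta,\delta\}}\Big)^D\le\frac{D|\eta-\delta|}\delta.$$

Changing the noise level from $\delta$ to $\eta$ and back, and using the optimality of $g_\eta$ at level $\eta$, gives

$$\operatorname{err}(Q,g_\eta,\delta)\le\operatorname{err}(Q,g_\delta,\delta)+\frac{2D|\eta-\delta|}\delta.$$

This bound is trivially true at $\eta=0$ as well. Averaging over $\eta=\hat\delta$ and applying Theorem 10, we conclude that

$$\operatorname{err}(K_n,f_n,\delta)\le C_\delta\big(k^{-1/3}+Dn^{-1/2}+n^{-1/8}\big)\le C_\delta(\log n)^{-1/9}.$$

This is claim 4. ∎
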